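# Limits of Provably-correct Platooning: Self-organized Timetables and a Square-root Law for Lossy All-to-all Radio

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much road $M$ heterogeneous vehicles need in order to respect their acceleration limits and avoid collisions under every pattern of communication failures. The vehicles have known, disturbance-free dynamics and a common clock. They share a lossy radio with period $d$, and each has a reliable on-board link from its predecessor with latency $\theta$. When that link can carry messages, one protocol keeps every vehicle within a fixed distance of the furthest position that any provably-correct protocol can reach, for every network and failure pattern. If the radio is all-to-all and only the leader can be ordered to stop, the road needed at speed $v$, beyond the standstill length, is $v\sqrt{2\theta dM}+O(1)$. This is attained when no packet is lost and, below top speed, with high probability under independent losses of any rate less than one. Either kind of link alone forces a length linear in $M$. Below top speed, the order $\sqrt M$ persists when the on-board link is only a range sensor with bounded errors. When every vehicle can be ordered to stop, we find the trade-off between time headway and advance notice on loss-free runs, up to an additive constant.

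## I. Introduction

Cooperative adaptive cruise control (CACC) adds a radio to on-board sensing so that vehicles can drive closer together. The radio may fail, however, and may do so just as the leader brakes. It is therefore not obvious how much of its benefit survives when safety has to be proved.

One line of work addresses failures through observers [2], stochastic string stability [3], or safety bounds derived from bounds on network performance [4]. Another verifies each input against full braking of the predecessor [5]. Liu et al. [1] joined the two. Their vehicles self-organize to a common group model, which handles acceleration limits and lost packets, and a safety layer supervises the result. Mair and Althoff [6] proved safety under communication failures even while the common braking limit changes. Recent safe controllers [7], [8] also regulate each vehicle against its predecessor. These works analyze particular designs. We are not aware of a result that identifies what the best provably-correct design can achieve.

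This work supplies such a result for known, disturbance-free vehicles with a common clock. *Length* means the road occupied beyond the standstill length, including the clear road needed ahead of the leader. The lower bounds cover all deterministic protocols. The designs assume that the reliable on-board link can carry messages, except in c). The contributions are:

a) We construct a protocol that is optimal for every network and every failure pattern at once, up to one stopping distance of the group model (Theorem 1). Thus the cost of heterogeneous engines and limits does not accumulate along the platoon.

b) Suppose only the leader can be ordered to stop. On-board links alone require length $v\theta(M-1)$. Radio alone requires $vd(M-1)$, even if it is all-to-all and happens to lose nothing. Together they require only $v\sqrt{2\theta dM}+O(1)$, and no protocol does better (Theorem 2). Below top speed, independent losses add only a constant, with high probability (Theorem 3).

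c) In the same setting and below top speed, the order $\sqrt M$ is attained when the on-board link is just a range sensor with bounded errors (Theorem 4).

d) Suppose every vehicle can be ordered to stop. A long platoon with time headway $h$, where $d/h$ is an integer, then needs $\frac\theta2(\frac dh-1)$ seconds of notice. Up to an additive constant, this suffices on loss-free runs of the all-to-all radio (Theorem 5).

The square root has a simple origin. Fix a deadline for acting on news from the leader. A vehicle that has the news $x$ seconds early can guarantee that about $x/\theta$ followers will have it in time, whatever the radio does. The next packet may therefore skip those followers. Successive packets make shorter skips, and the total covered is quadratic in the time allowed.

Several ingredients are borrowed. The homogenizing input and the idea of a group observer come from [1]. Our clearances are the movement authorities of railway signalling. Smoothing by moving averages [15] and signalling through control actions [16] are classical. Commitments to delay braking appear in [9], [10].

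The closest theory concerns *ordered response* in distributed computing, where agents must act in a prescribed order. Without timing guarantees, this needs a message chain through all agents [11]. With them, it needs the *centipedes* of Ben-Zvi and Moses [12], and acting at the first centipede is optimal [13]. Our timetable recursion implements that principle for the present links, and we prove what we need directly. A sublinear response time was obtained in [14] by requiring correctness only with high probability. What is new here is the transfer to constrained vehicles with a loss independent of $M$, and the quantitative laws in b)–d).

Sec. II sets up the model. Sec. III gives the protocol and proves its optimality, and Sec. IV derives the scaling laws. Sec. V gives numerical values, and Sec. VI concludes.

## II. System structure and solution concept

### A. Vehicles and clearances

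Vehicle $1$ leads. As in [1], vehicle $i\in\{1,\dots,M\}$ obeys

$$\dot q_i=v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i=-a_i+u_i, \tag{1}$$

with $\tau_i>0$, and it must satisfy

$$0\le v_i\le V,\qquad a_i,u_i\in[a_{\min,i},a_{\max,i}], \tag{2}$$

where $a_{\min,i}<0<a_{\max,i}$. Vehicle lengths and standstill distances are subtracted, so avoiding collisions means $q_i\le q_{i-1}$. The vehicles start with $v_i=a_i=0$, at positions $q_i(0)\le0$ chosen by the protocol.

*Slot* $r$ is the interval $[rd,(r+1)d)$. We write $q_i[r]=q_i((r+1)d)$ for the position at its end, and likewise for other signals.

A set $J\ni1$ contains the vehicles that can be ordered to stop. At the start of slot $s\ge0$, vehicle $j\in J$ learns its *clearance* $c_j(s)$, the position up to which it may drive. The sequence $c_j$ is nondecreasing, is zero for $s<0$, and is otherwise arbitrary. For the leader it may be the worst-case stopping point of the traffic ahead. A clearance that ceases to grow is an order to stop.

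### B. Information

A *node* $(i,r)$ is vehicle $i$ at the start of slot $r\ge0$. Information travels on three kinds of arcs:

- *memory arcs* $(i,r)\to(i,r+1)$;
- *on-board arcs* $(i,r)\to(i+1,r+n)$, with integer $n\ge1$ and latency $\theta=nd$;
- *radio arcs* $(i,r)\to(i',r')$ with $r'>r$.

The first two kinds never fail. The value $n=\infty$ means that there are no on-board arcs, with the conventions $0\cdot\infty=0$ and $\lfloor m/\infty\rfloor=0$.

A *network* is a set of radio arcs. A *pattern* $F$ is any subset of the network, and lists the packets delivered. The *complete network* contains all arcs $(i,r)\to(i',r+1)$ with $i\ne i'$.

The *past* of a node consists of that node and all nodes with a path to it. Its *view* consists of its past, the arcs within it, and the clearances learned there. A *protocol* makes the input of vehicle $i$ during slot $r$ a function of the view of $(i,r)$. This function may depend on $M$, the network and all vehicle parameters.

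An on-board arc thus passes on everything the predecessor knew. We call this an *ideal* link; a dependable optical link is the model case. A *range-only* link tells node $(i+1,r+n)$ only the value $q_i[r]$, with an error of magnitude at most $\delta$. For fixed errors this value is a function of the view, so all lower bounds below also apply to range-only links.

### C. Provable correctness

A protocol is *provably-correct* if, for all patterns and clearances (and all sensor errors, where present), it satisfies (2) and

$$q_i(t)\le q_{i-1}(t)\quad(i\ge2,\ t\ge0),\qquad q_j[r]\le c_j(r)\quad(j\in J,\ r\ge0). \tag{3}$$

**Remark 1 (Pairwise safety layers).** The layers in [1], [5], [6] protect each vehicle against unannounced full braking of its predecessor. Suppose all vehicles cruise steadily at speed $v$, and let $S_i$ be their shortest stopping distances. A follower reacts at least one slot late, so $q_{i-1}-q_i\ge vd+S_i-S_{i-1}$. Summing gives $q_1-q_M\ge vd(M-1)-S_1$. Specification (3) is less restrictive: it lets vehicles rely on each other to follow the protocol.

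### D. Problem formulation

*Optimality Problem.* For each pattern and each choice of clearances, find how far each vehicle can have advanced under a provably-correct protocol.

*Length Problem.* For $J=\{1\}$, minimize the length

$$\Lambda[r]=c_1(r)-q_M[r]$$

during a *cruise at speed* $v\in(0,V]$, meaning $c_1(s)=vds$ for $s\ge0$. The protocol must remain correct for all other clearances and all patterns.

## III. Self-organizing to a group behavior

Each vehicle will compute a *plan*, which ignores acceleration limits, and pass it through a common group model. Links are ideal throughout, except in Sec. IV-C.

### A. Group model

Before departure, the vehicles use max-min consensus, as in [1], to agree on

$$A=\min_i\min\{a_{\max,i},-a_{\min,i}\},\qquad \tau_0=\max_i\tau_i.$$

Put $T=V/A$ and

$$B=\frac{V^2}{2A}+V\tau_0. \tag{4}$$

In asymptotic statements, $A$ and $\tau_0$ are fixed as $M$ grows.

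A *plan* is a piecewise linear function $Z_i(t)$ with slope in $[0,V]$ that equals $q_i(0)$ for $t\le0$. Vehicle $i$ applies

$$u_{bl,i}(t)=\frac{\dot Z_i(t)-\dot Z_i(t-T)}{T},\qquad u_i=u_{bl,i}+\frac{\tau_0-\tau_i}{\tau_0}(a_i-u_{bl,i}). \tag{5}$$

The last term is the homogenizing input of [1], with the largest time constant in place of the average.

**Proposition 1.** *For any plans, the inputs (5) satisfy (2) and give $Z_i-B\le q_i\le Z_i$. If $Z_i\le Z_{i-1}$ at all times, then $q_i\le q_{i-1}$.*

*Proof.* Substitution in (1) gives $\tau_0\dot a_i=-a_i+u_{bl,i}$. Since $|u_{bl,i}|\le A$, we have $|a_i|\le A$. Since $\tau_i\le\tau_0$, the input $u_i$ is a convex combination of $a_i$ and $u_{bl,i}$, so $|u_i|\le A$.

The functions $\tau_0\dot q_i+q_i$ and $T^{-1}\int_0^TZ_i(t-x)\,dx$ both have second derivative $u_{bl,i}$. They have the same initial value and slope, so they coincide. Hence

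$$q_i(t)=\int_0^\infty\varphi(x)Z_i(t-x)\,dx, \tag{6}$$

where $\varphi$ is the convolution of the uniform density on $[0,T]$ and the exponential density of mean $\tau_0$. This is a probability density, common to all vehicles, with mean $T/2+\tau_0=B/V$. The remaining claims follow from (6) and $0\le\dot Z_i\le V$. ∎

### B. Max-min consensus on timetables

Fix $j\in J$ and $s\ge0$. The *report* $(j,s)$ is the value $c_j(s)$. For this report every node holds a *timetable* $G=(G_j,\dots,G_M)$. The entry $G_k$, possibly infinite, is a slot by which vehicle $k$ is certain to accept the report. Timetables are sent on all arcs, and the report travels with them.

At node $(i,r)$, let $\hat G$ be the entrywise minimum of the timetables on its incoming arcs. With no incoming arcs, all entries of $\hat G$ are infinite. The node sets $G=\hat G$, with two exceptions. The source node $(j,s)$ sets $G_k=s+(k-j)n$. A node with $i>j$ sets

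$$G_k=\min\Big\{\hat G_k,\ \max\{\hat G_{i-1},\,r+(k-i)n\}\Big\},\qquad k\ge i. \tag{7}$$

Write $G^{i,r}$ for the result. Entries never increase along an arc. Vehicle $k\ge j$ *accepts* the report at slot

$$R_k(j,s)=\min\{r:\ G^{k,r}_k\le r\}.$$

Nodes that cannot be reached from $(j,s)$ have only infinite entries. Hence $R_k\ge s$ and $R_j=s$.

**Lemma 1.** *For every pattern:*

1. *every timetable satisfies $G_j\le\dots\le G_M$;*
2. *every timetable satisfies $R_k\le G_k$;*
3. *$R_{k-1}\le R_k$ for $k>j$;*
4. *at a node other than the source that has no incoming radio arc, $G=\hat G$.*

*Proof.* 1) The source timetable is ordered, and minima preserve order. The candidate values in (7) increase with $k$ and are at least $\hat G_{i-1}$. So (7) preserves order too.

2) A finite value $g$ of entry $k$ was first written at some node $(i,r)$ with $i\le k$ and $g\ge r+(k-i)n$. On-board and memory arcs lead from that node to $(k,g)$. Thus $G_k^{k,g}\le g$, and $R_k\le g$.

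3) Applying 2) and 1) at node $(k,R_k)$ gives $R_{k-1}\le G_{k-1}\le G_k\le R_k$.

4) Only nodes $(i,r)$ with $i>j$ need proof. It suffices to show that $\hat G$ has the property

$$G_k\le\max\{G_{i-1},\,r+(k-i)n\}\quad\text{for all }k\ge i. \tag{8}$$

The infinite timetable has it. So does the minimum of two timetables that have it, as one sees by using the one with the smaller entry $i-1$. It remains to check the two possible incoming timetables.

The timetable $G^{i,r-1}$ satisfies (8) by its own update. If $i-1>j$, so does $G^{i-1,r-n}$, by its own update and $G_{i-2}\le G_{i-1}$. If $i-1=j$, then either $r-n<s$ and that timetable is infinite, or $r-n\ge s$ and $G_k\le s+(k-j)n\le r+(k-i)n$. ∎

### C. Self-organizing design and optimality analysis

> **Resilient Strategy 1 (against acceleration limits and communication failures).**
> Start with $q_k(0)=Z_k[-1]=0$. At slot $r$, vehicle $k$ does the following.
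> 1. It updates and forwards its timetables.
> 2. For each $j\in J$ with $j\le k$, it finds the latest accepted report $\sigma_{jk}(r)=\max\{s:R_k(j,s)\le r\}$, taken as $-1$ if there is none.
> 3. It sets $Y_k(r)=\min_{j\in J,\,j\le k}c_j(\sigma_{jk}(r))$ and $Z_k[r]=\min\{Z_k[r-1]+Vd,\ Y_k(r)\}$.
> 4. It interpolates $Z_k$ linearly over the slot and applies (5).

**Theorem 1.** *With ideal links and $1\le n\le\infty$, Strategy 1 is provably-correct on every network. Let $q_k^*$ be its trajectories. Let $q_k$ be those of any provably-correct protocol, under the same network, pattern and clearances. Then, for all $k$ and $r$,*

$$q_k[r]\le Z_k[r]\le q_k^*[r]+B.$$

*Proof.* *Correctness.* The index $\sigma_{jk}(r)$ is nondecreasing in $r$, and by Lemma 1.3 it is nonincreasing in $k$. So $Y_k$ is nonnegative and nondecreasing, and $Y_k\le Y_{k-1}$. By induction on $r$, each $Z_k$ is a plan and $Z_k\le Z_{k-1}$. For $j\in J$ we have $\sigma_{jj}(r)\le r$, so $Z_j[r]\le c_j(r)$. Proposition 1 now gives (2), (3) and the second inequality.

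*Optimality.* Fix the competing protocol, the clearances, a report $(j,s)$ and a slot $r$. We prove by induction on $k\ge j$ that, for every pattern $F$,

$$R_k(j,s)>r\quad\Longrightarrow\quad q_k[r]\le c_j(s-1). \tag{9}$$

Let $P$ be the past of $(k,r)$ under $F$.

Suppose first that $(j,s)\notin P$. This covers the base case $k=j$, where $s=R_j>r$. Because of the memory arcs, no node $(j,s')$ with $s'\ge s$ lies in $P$. Freeze the clearance of vehicle $j$ at $c_j(s-1)$ from slot $s$ onward. The view of $(k,r)$ is unchanged, and hence so is $q_k[r]$. Correctness in the modified run gives $q_k[r]\le q_j[r]\le c_j(s-1)$.

Suppose now that $(j,s)\in P$, so that $k>j$. Let $\Gamma=G^{k,r}$. The hypothesis gives $\Gamma_k>r$, and (7) gives $\Gamma_k\le\max\{\Gamma_{k-1},r\}$. Therefore $\Gamma_{k-1}>r$.

Let $F'$ consist of the arcs of $F$ that end in $P$, and mark quantities under $F'$ with a prime. The nodes of $P$ keep their views and timetables, so $q'_k[r]=q_k[r]$.

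Under $F'$, every timetable is entrywise at least $\Gamma$. For a node in $P$, this holds because entries do not increase along its path to $(k,r)$. A node outside $P$ is not the source and receives no radio arc. By Lemma 1.4, its timetable is infinite or a minimum of earlier timetables. The claim follows by induction on the slot.

Consequently entry $k-1$ exceeds $r$ at every node, so $R'_{k-1}(j,s)>r$. Correctness and the induction hypothesis, both applied to $F'$, give

$$q_k[r]=q'_k[r]\le q'_{k-1}[r]\le c_j(s-1).$$

This proves (9).

Taking $s=\sigma_{jk}(r)+1$ for each $j\in J$ with $j\le k$ yields $q_k[r]\le Y_k(r)$. Also $q_k[-1]\le0$ and $q_k[r]\le q_k[r-1]+Vd$. Induction on $r$ gives $q_k[r]\le Z_k[r]$. ∎

**Remark 2 (Randomization).** The proof of (9) invokes correctness in at most $M$ runs, and these do not depend on the protocol. Suppose a randomized protocol violates the specification with probability at most $\varepsilon$ for each fixed pattern and choice of clearances. Then each instance of (9) holds with probability at least $1-M\varepsilon$.

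## IV. Limits of resilient design

Theorem 1 reduces the Length Problem to computing acceptance times.

### A. The square-root law

Define

$$N(D)=\sum_{m=0}^{D}\Big(1+\Big\lfloor\frac mn\Big\rfloor\Big),\qquad D_k=\min\{D\ge0:N(D)\ge k\}. \tag{10}$$

For random failures we use the following model.

**Assumption 1.** The network is complete. Given all earlier deliveries, the packets of a slot are lost independently, each with probability at most $p\in(0,1)$.

**Lemma 2.** *Let $k\ge j$ and $k'=k-j+1$.*

1. *For every network and pattern, $R_k(j,s)\ge s+D_{k'}$.*
2. *Equality holds on the complete network without losses.*
3. *Under Assumption 1 with $n<\infty$, put $y_0=\lceil8n/\log_2(1/p)\rceil$. For every integer $D\ge D_{k'}+y_0$,*
$$\Pr\{R_k(j,s)>s+D\}\le2^{-D}.$$

*Proof.* Vehicles ahead of $j$ only relay timetables, so we may renumber and take $j=1$. Fix a deadline $s+D$.

1) For $0\le l\le D$, let $f_l$ be the largest index whose entry is at most $s+D$ in some timetable at a slot up to $s+l$. Then $f_0\le1+\lfloor D/n\rfloor$.

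If $f_l>f_{l-1}$, then entry $f_l$ was written by (7) at a node $(i,s+l)$. This requires $i-1\le f_{l-1}$ and $(f_l-i)n\le D-l$. So in every case

$$f_l\le f_{l-1}+1+\lfloor(D-l)/n\rfloor,$$

and $f_D\le N(D)$. If $R_k\le s+D$, then $k\le f_D$, and thus $D\ge D_k$.

2) We construct a path of nodes $(i_l,s+l)$ with $i_0=1$, and put $g_l=i_l+\lfloor(D-l)/n\rfloor$. We stop as soon as $g_l\ge k$, or at $l=D$. Until then, let $i_l$ be the largest index in $[i_{l-1},g_{l-1}+1]$ reached from $(i_{l-1},s+l-1)$ by a radio or memory arc. Such an index exists because of the memory arc.

At node $(i_l,s+l)$, all entries with index at most $g_l$ are at most $s+D$. If $i_l=1$, this is inherited from the source. Otherwise it follows inductively from (7), since $i_l-1\le g_{l-1}$. By Lemma 1.2, reaching $g_l\ge k$ implies $R_k\le s+D$.

Let $\xi_l=g_{l-1}+1-i_l$, with $\xi_l=0$ after stopping. If the construction never reaches $k$, then $g_D=N(D)-\sum_l\xi_l<k$. Therefore

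$$R_k>s+D\quad\Longrightarrow\quad\sum_{l=1}^D\xi_l>N(D)-k. \tag{11}$$

Without losses all $\xi_l$ vanish, and $D=D_k$ proves 2).

3) The event $\xi_l\ge y$ requires the loss of $y$ specified packets. Its conditional probability, given earlier deliveries, is at most $p^y$. Comparison with a geometric variable bounds the conditional mean of $p^{-\xi_l/2}$ by $1+\sqrt p\le2$. By (11) and Markov's inequality,

$$\Pr\{R_k>s+D\}\le2^Dp^{(N(D)-k)/2}.$$

Finally, $N(D)-k\ge N(D)-N(D_k)\ge(D-D_k)D/(2n)\ge y_0D/(2n)$, and $p^{y_0/(4n)}\le1/4$. ∎

**Theorem 2 (Square-root law).** *Let $J=\{1\}$ and consider a cruise at speed $v\le V$.*

1. *Every provably-correct protocol, on every network and pattern, has $\Lambda[r]\ge vdD_M$ for all $r\ge D_M$.*
2. *With ideal links, on the complete network without losses, Strategy 1 has $\Lambda[r]\le vdD_M+B$ for all $r$.*
3. *If $n=\infty$, then $D_M=M-1$. If $n<\infty$, then*
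$$\sqrt{2\theta dM}-\theta-\frac d2\ \le\ dD_M\ \le\ \sqrt{2\theta dM}. \tag{12}$$

*Proof.* Lemma 2.1 gives $Z_M[r]\le Y_M(r)\le c_1(r-D_M)$. In case 2), both inequalities are equalities, by Lemma 2.2 and $v\le V$. Theorem 1 then gives 1) and 2).

For $n=\infty$, we have $N(D)=D+1$. For finite $n$, the summand in (10) lies between $(m+1)/n$ and $(m+n)/n$. Hence

$$\frac{(D+1)^2}{2n}\le N(D)\le\frac{(D+1)(D+2n)}{2n}\le\frac{(D+n+1/2)^2}{2n}.$$

This yields $\sqrt{2nM}-n-1/2\le D_M\le\sqrt{2nM}$, which is (12). ∎

**Remark 3 (Both links are needed).** Without radio, $R_k(1,s)=s+(k-1)n$, so the optimal length is $v\theta(M-1)$ up to $B$. Without on-board links it is $vd(M-1)$ up to $B$, and all-to-all radio is no better than loss-free radio between neighbors. A reliable link of any finite latency changes the order to $\sqrt M$.

### B. Resilience to random communication failures

Put $L_k=D_k+y_0$. The *buffered* strategy restricts step 2 of Strategy 1 to reports with $s\le r-L_k$.

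**Theorem 3.** *Let $J=\{1\}$, with ideal links and $n<\infty$. The buffered strategy is provably-correct. Suppose Assumption 1 holds and $c_1$ is a fixed sequence with increments at most $vd$, where $0<v<V$. Then, for all $k$ and $r$,*

$$\Pr\{Z_k[r]\ne c_1(r-L_k)\}\le\frac{2V}{V-v}\,2^{-L_k}. \tag{13}$$

*In particular, at each slot,*

$$\Lambda[r]\le v\sqrt{2\theta dM}+vdy_0+B$$

*except with probability $O(2^{-\sqrt{2nM}})$.*

*Proof.* Since $L_k$ is nondecreasing in $k$, the restricted index $\sigma_{1k}(r)$ keeps its monotonicity properties. The correctness proof of Theorem 1 applies unchanged.

Unrolling the plan gives

$$Z_k[r]=\min\Big\{Vd(r+1),\ \min_{0\le m\le r}\big(Y_k(r-m)+Vdm\big)\Big\}.$$

We have $Y_k(r)\le c_1(r-L_k)\le Vd(r+1)$. So it suffices that every term of the inner minimum be at least $c_1(r-L_k)$.

Put $\kappa=(V-v)/v$ and $s_m=r-m-L_k-\lfloor\kappa m\rfloor$. If $s_m<0$ or $R_k(1,s_m)\le r-m$, then

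$$Y_k(r-m)\ge c_1(s_m)\ge c_1(r-L_k)-vd(1+\kappa)m=c_1(r-L_k)-Vdm.$$

By Lemma 2.3, this fails for some $m$ with probability at most $\sum_{m\ge0}2^{-L_k-\lfloor\kappa m\rfloor}$. Each value of $\lfloor\kappa m\rfloor$ occurs at most $1+1/\kappa=V/(V-v)$ times, which proves (13). The last claim follows from Proposition 1 and (12). ∎

**Remark 4 (String stability).** Without losses, $Z_k[r]=c_1(r-L_k)$ for all $r$. By (6), $a_k$ is then a delayed copy of $a_{k-1}$. The gain is one at every frequency, which meets the string stability condition in [1]. With losses, the bounds (13) are summable in $k$. The expected number of plans that are off this nominal schedule at a given slot is therefore bounded independently of $M$.

### C. Resilience with a noisy range sensor

We now remove the ideal link. A vehicle announces an advance by creeping forward $3\delta$. Its follower detects this using the group model, and creeps in turn. One small opening travels backward through a block of vehicles, so only one margin per block is needed.

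**Theorem 4.** *Let $J=\{1\}$, $n<\infty$, $0<v<V$ and $p\in(0,1)$. Let the network be complete and the links range-only, with error bound $\delta>0$. There is a provably-correct protocol such that, during a cruise at speed $v$ under Assumption 1, each slot satisfies*

$$\Pr\{\Lambda[r]>C\sqrt M\}\le4e^{-\gamma\sqrt M/4},\qquad\gamma=\frac{V-v}{V+v}.$$

*The constant $C$ depends only on $v,V,d,n,\delta,p,A,\tau_0$. Without losses, $\Lambda[r]\le C\sqrt M$ always. By Theorem 2, the order $\sqrt M$ is optimal.*

*Proof.* *Construction.* Let $K=\lceil\sqrt M\rceil$. Split the platoon into at most $K$ blocks of $K$ consecutive vehicles, the last possibly shorter. Block $l=0,1,\dots$ starts at position $-3\delta l$, and its first vehicle is its *head*.

Put $\bar v=(v+V)/2$. A *creep* is a ramp of height $3\delta$ and slope $V-\bar v$ added to a plan. By (6), its contribution to the position tends to $3\delta$. So there is an integer $n'\ge n$, independent of $M$, with the following property. A creep begun at the start of slot $b$ is complete in the plan by the start of slot $b+n'$, and it contributes more than $2\delta$ to $q[b+n'-n]$.

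Put $\mu=\lceil2/(1-p)\rceil$, $E=(\mu+n')K$ and $\Delta=\bar vdE+3\delta$. *Epoch* $e$ consists of the slots $eE,\dots,(e+1)E-1$. Head $l$ keeps a count $x_l(e)$, with $x_l(-1)=0$. At slot $eE$ the leader sets

$$x_0(e)=\min\{x_0(e-1)+1,\ \lfloor c_1(eE)/\Delta\rfloor\}.$$

Once a head has set its count, it sends it to the next head in every slot before $eE+\mu K$. On first receiving it, head $l$ sets

$$x_l(e)=\min\{x_l(e-1)+1,\ x_{l-1}(e)\}.$$

If nothing has arrived by slot $eE+\mu K$, it sets $x_l(e)=x_l(e-1)$. By induction, $x_l(e)\le x_{l-1}(e)$ and $\beta_l(e):=x_l(e)-x_l(e-1)\in\{0,1\}$.

The vehicle in place $i=0,\dots,K-1$ of block $l$ determines $\beta_l(e)$ at slot $eE+\mu K+in'$, as described next. If the bit is $1$, it starts a creep at once. It also adds a ramp of slope $\bar v$ lasting throughout epoch $e+1$. Each creep ends within its own epoch, so the total slope is at most $V$. The vehicle applies (5).

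*Group observer.* Suppose the predecessor in the block determined the bit at slot $b$. At slot $b+n'$, the follower measures the predecessor's position $q[b+n'-n]$. By induction it knows all earlier bits of the block. From (6) it computes the position that the bit $0$ would produce, and subtracts it from the measurement. The residual is at most $\delta$ if the bit is $0$, and exceeds $\delta$ if it is $1$. Thus every bit is decoded correctly.

*Correctness.* Within a block, the bits agree and followers creep later, so the plans are ordered.

Now compare head $l$ with the last vehicle of block $l-1$ during epoch $e$. The head's ramps of slope $\bar v$ total no more than that vehicle's, because $x_l\le x_{l-1}$ in every epoch. The head's creeps total at most $3\delta x_l(e)\le3\delta(x_{l-1}(e-1)+1)$. The other vehicle's creeps total at least $3\delta x_{l-1}(e-1)$. The initial offset $3\delta$ covers the difference.

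The leader's plan during epoch $e$ is at most $\Delta x_0(e)\le c_1(eE)$. Proposition 1 gives (2) and (3).

*Length.* Call an epoch *bad* if some head receives nothing in time. The relay needs fewer than $K$ successes in $\mu K$ trials, and $\mu K(1-p)\ge2K$. By the Chernoff bound, an epoch is bad with conditional probability at most $e^{-K/4}$.

Let $z(e)$ be the leader's count minus that of the last head. In an epoch that is not bad, the last count becomes the minimum of $x_0(e)$ and its previous value plus one. Therefore

$$z(e)\le\max\{0,\ z(e-1)+\mathbf 1_{\{e\text{ bad}\}}-\mathbf 1_{\{\beta_0(e)=0\}}\}.$$

During the cruise, $x_0(e)=\lfloor\alpha e\rfloor$ with $\alpha=vdE/\Delta<1-\gamma$. Any $m$ consecutive epochs thus contain at least $\lfloor\gamma m\rfloor$ with $\beta_0=0$. Hence $z(e)>0$ requires that, for some $m\ge1$, more than $\gamma m$ of the last $m$ epochs be bad. This has probability at most

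$$\min\Big\{1,\sum_{m\ge1}\big(2e^{-\gamma K/4}\big)^m\Big\}\le4e^{-\gamma K/4}.$$

Let slot $r$ lie in epoch $e$. If $e<2$ or $z(e-2)=0$, then $Z_M[r]\ge vdE(e-2)-\Delta-3\delta K$. Since $c_1(r)\le vdE(e+1)$, we obtain $\Lambda[r]\le4\Delta+3\delta K+B\le C\sqrt M$. Without losses, $z$ is identically zero. ∎

### D. Resilience to stops by any vehicle

Now let every vehicle have a clearance. Consider clearances that advance at speed $v\le V$ with time headway $h>0$:

$$c_j(s)=v\big(sd-(j-1)h\big)_+. \tag{14}$$

The *notice* of vehicle $k$ is $(c_k(r)-q_k[r])/v$. It measures how far ahead, in travel time, the vehicle must know that it has no reason to stop. Define

$$H(h)=n\sum_{y=1}^\infty(d-yh)_+.$$

**Theorem 5.** *Let $J=\{1,\dots,M\}$ and $n<\infty$, with clearances (14). There is $k_0$, independent of $M$, such that the following hold for $k_0<k\le M$.*

1. *Under every provably-correct protocol, network and pattern, the notice of vehicle $k$ is at least $H(h)$ for all large $r$.*
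2. *With ideal links, on the complete network without losses, Strategy 1 gives a notice converging to $H(h)+B/V$, and $q_{k-1}-q_k\to vh$.*

*If $d/h$ is an integer, then $H=\frac\theta2(\frac dh-1)$, that is,*

$$h=\frac{\theta d}{\theta+2H}. \tag{15}$$

*Proof.* Apply Lemma 2 with $m=k-j$. It gives

$$Y_k(r)\le v\big(rd-(k-1)h-H_k\big)_+,\qquad H_k=\max_{0\le m<k}(dD_{m+1}-mh).$$

On the complete network without losses, equality holds and $Z_k[r]=Y_k(r)$.

The sequence $D_{m+1}$ first takes the value $x\ge0$ at $m=N(x-1)$, where $N(-1)=0$. Therefore

$$\sup_kH_k=\max_{x\ge0}\sum_{m=0}^{x-1}\Big(d-h\big(1+\lfloor m/n\rfloor\big)\Big)=H(h).$$

The summands decrease and are eventually negative, so the maximum is attained. Thus $H_k=H(h)$ for all $k\ge k_0$, for some $k_0$.

Theorem 1 now gives 1). In case 2), the plans are eventually linear with slope $v$, at distance $vH(h)$ behind the clearances. Claim 2) follows from (6), since $\varphi$ has mean $B/V$. Summing the arithmetic progression gives (15). ∎

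Without on-board links, the same computation gives $H_k=(k-1)(d-h)_+$. No bounded notice then supports a headway below one radio period in arbitrarily long platoons.

### E. Limited radio range

**Proposition 2.** *Let $n<\infty$, and suppose no radio arc increases the vehicle index by more than an integer $\rho\ge1$. For $k\ge j$, let $\underline R_k$ be the first slot at which a path from $(j,s)$ reaches vehicle $k$. For every pattern,*

$$\underline R_k\le R_k(j,s)\le\underline R_k+(\rho-1)n.$$

*Proof.* The timetable of vehicle $k$ is infinite before $\underline R_k$, which gives the first inequality.

Put $r^*=\underline R_k+(\rho-1)n$ and follow a path from $(j,s)$ to $(k,\underline R_k)$. We claim that at each of its nodes $(i,r)$, all entries with index at most $i+\rho-1$ are at most $r^*$. For $i\le j$, this is inherited from the source. For $i>j$, the claim at the previous node gives $\hat G_{i-1}\le r^*$, and (7) gives the claim at $(i,r)$. Lemma 1.2 finishes the proof. ∎

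Consider a loss-free radio that reaches all vehicles within $\rho$ places in one slot. By Proposition 2 and Theorem 1, the optimal cruising length for fixed $\rho$ is $vdM/\rho+O(1)$. Without on-board links it is at least $vd(M-1)$. A slow reliable link therefore lets a provably-correct platoon use the full range of its radio.

## V. Numerical illustration

Table I evaluates the exact lower bounds for $v=25$ m/s, $d=0.1$ s and $\theta=0.5$ s. No simulation is involved. With ideal links and no losses, Strategy 1 attains each entry up to $B$. For example, $V=30$ m/s, $A=3$ m/s² and $\tau_0=0.3$ s give $B=159$ m for every $M$.

**Table I.** Lower bounds on the cruising length, in meters.

| $M$ | On-board links only | All-to-all radio only | Both |
|---|---|---|---|
| 10 | 112.5 | 22.5 | 17.5 |
| 30 | 362.5 | 72.5 | 35.0 |
| 100 | 1237.5 | 247.5 | 72.5 |
| 1000 | 12487.5 | 2497.5 | 242.5 |

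With the same latencies, (15) shows that $H=1$ s lowers the attainable headway from $0.1$ s to $0.02$ s.

## VI. Conclusions and future work

With ideal on-board links, a common group model driven by self-organized timetables is optimal among provably-correct protocols, up to one stopping distance and for every failure pattern. With all-to-all radio and stops ordered only through the leader, the optimal length grows as $\sqrt M$, whereas pairwise safety layers require linear length. A noisy range sensor is enough to obtain this order below top speed.

The results assume exact models and a common clock, and that every vehicle keeps its commitments. They do not cover actuator faults, or cut-ins that retract a clearance. The constant in Theorem 4 is large and has not been optimized. Open questions include the sharp constant for range-only links, and the effect of disturbances and odometer drift.
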